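# Pointwise Curve Estimation with a Degenerate Design Observed with Error

Claude

*Autonomous unpublished manuscript*

*We study nonparametric regression at a point where the design density vanishes or explodes, when the design points are themselves observed with error. Both errors are Gaussian with known variances, the design is symmetric on $[-1,1]$, and the regression function is bounded and has regularity $s$ at the estimation point only. Let $m=\log n/\log\log n$. For a density proportional to $|x|^\beta$, $\beta>-1$, the minimax rate is $m^{-s}$, whatever $\beta$. For a density proportional to $|x|^{-1}(\log(e/|x|))^{-\alpha}$, $\alpha>1$, and $s\le1$, the risk is $m^{-\min(1,\,2^{1/(\alpha-1)}s)+o(1)}$. For a density proportional to $\exp(-|x|^{-\alpha})$, the rate is $m^{-s/(1+\alpha)}$. In this last case we find the exact minimax constant of the $L^p$ risk for $s\le1$ and $p\ge1$. Affine estimators attain it if $\alpha\ge1$ or $s=1$, and fail to attain it if $\alpha<1$ and $s$ is small.*

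Key words: degenerate design, errors in variables, exact constant, minimax, regular variation.

2020 Mathematics Subject Classification: 62G05, 62G08, 62C20.

## 1. Introduction

**1.1. The model.** We observe $n$ independent pairs
$$Z_i=X_i+\tau\zeta_i,\qquad Y_i=f(X_i)+\sigma\xi_i, \tag{1.1}$$
where $\zeta_i,\xi_i$ are standard Gaussian, all the variables $X_i,\zeta_i,\xi_i$ are independent, and $\tau,\sigma>0$ are known. The unobserved $X_i$ have density $\mu(x)=\nu(|x|)$ on $[-1,1]$, with $\nu$ continuous and positive on $(0,1]$. The target is $f(0)$, and $\nu$ may tend to zero or to infinity at the origin. We write $F(h)=\int_0^h\nu$ and
$$m=m_n=\log n/\log\log n .$$

**1.2. Motivations.** For $\tau=0$, Gaïffas (2005), following Hall *et al.* (1997), showed that the minimax rate for a modulus $\omega$ is $\omega(h_n)$, where
$$2nF(h_n)\,\omega^2(h_n)=\sigma^2. \tag{1.2}$$
He treated regularly varying designs of index $\beta>-1$ and, for regularity $s\le1$, designs of index $-1$ and $\Gamma$-varying designs. Later work includes adaptation (Gaïffas (2007)), global risks (Antoniadis *et al.* (2014)), and density estimation at cusps (Bertin and Klutchnikoff (2026)). All of it assumes that the points are observed exactly.

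For $\tau>0$, Fan and Truong (1993) obtained the rate $(\log n)^{-s/2}$, with a design density that does not vanish at the estimation point. In density deconvolution, a compact support improves the resolution from $(\log n)^{-1/2}$ to $1/m$ (Meister (2007)). We know of no minimax result for (1.1) at a degenerate point.

The density of $Z_i$ is smooth and positive, so the degeneracy can no longer be seen by counting observations. Does it still affect the risk, and what replaces (1.2)? For $\omega(h)=rh^s$ and the three model designs, the answer is as follows.

| $\nu(h)$ proportional to | $\tau=0$, Gaïffas (2005) | $\tau>0$, this paper |
|---|---|---|
| $h^\beta$, $\beta>-1$ | $n^{-s/(1+2s+\beta)}$ | $m^{-s}$ |
| $h^{-1}(\log(e/h))^{-\alpha}$, $\alpha>1$ ($s\le1$) | $n^{-1/2}(\log n)^{(\alpha-1)/2}$ | $m^{-\min(1,\,2^{1/(\alpha-1)}s)+o(1)}$ |
| $\exp(-h^{-\alpha})$, $\alpha>0$ ($s\le1$) | $(\log n)^{-s/\alpha}$ | $m^{-s/(1+\alpha)}$ |

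Power behaviour is forgotten entirely. In the second row, the exponent of a logarithm in the design determines a power of the rate. In the third row, the rate is slower than with either the degeneracy or the error alone.

We use several known ideas:

- Unbiased estimation of polynomials under Gaussian noise, and lower bounds by moment matching, come from Stefanski (1989), Lepski *et al.* (1999), Cai and Low (2011) and Wu and Yang (2020).
- Genovese *et al.* (2012) relate (1.1) to the deconvolution of a measure carried by a curve.
- The integral in (2.2) is the one that governs the fast decreasing polynomials of Ivanov and Totik (1990).
- The radius in Theorem 3 is an analogue of the Mhaskar–Rakhmanov–Saff number, see Saff and Totik (1997).
- The threshold $1/2$ in Theorem 2 is akin to the $L^1$ concentration criterion in Donoho and Logan (1992).

**1.3. Organization of the paper.** Section 2 states the three theorems. Section 3 constructs the estimators, and Section 4 gives one that does not use $\mu$ or $\omega$. Section 5 discusses the scope of the results. Section 6 contains the proofs, and the Appendix lists the classical facts that they use.

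## 2. Main Results

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model and on fixed parameters, but not on $n$. Inequalities involving $n$ are meant for $n$ large enough.

**2.1. The function class.** A positive function $g$ belongs to $\mathrm{RV}(\beta)$ if $g(th)/g(h)\to t^\beta$ as $h\to0^+$, for every $t>0$. Let $\omega\in\mathrm{RV}(s)$, $s>0$, be continuous and non-decreasing on $[0,1]$, and let $k$ be the largest integer strictly smaller than $s$. We use the class of Gaïffas (2005), with fixed $\delta\in(0,1]$ and $A>0$.

**Definition 1.** $\Sigma$ is the set of measurable $f:[-1,1]\to[-A,A]$ such that
$$\inf_{\deg P\le k}\ \sup_{|x|\le h}|f(x)-P(x)|\le\omega(h)\qquad\text{for all } 0<h\le\delta .$$

If $s\le1$, every $f\in\Sigma$ satisfies $|f(x)-f(0)|\le2\omega(|x|)$ for $|x|\le\delta$. For $p>0$ the minimax risk is
$$\mathcal R_n=\Big(\inf_{T}\sup_{f\in\Sigma}\mathbb E_f|T-f(0)|^p\Big)^{1/p}. \tag{2.1}$$
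We write $\mathcal R_n^{\rm aff}$ when the infimum is restricted to *affine* estimators $T=w_0+\sum_iw_iY_i$, whose weights are functions of $Z_1,\dots,Z_n$. Deconvolution kernel estimators are of this form.

**2.2. A bandwidth equation.**

**Assumption D.** There are $\gamma\ge0$ and a continuous, positive, non-decreasing $v$ such that $\nu(t)\asymp t^{-\gamma}v(t)$ on $(0,1]$.

This holds with $\gamma<1$ if $\nu$ is non-decreasing, or if $\nu\in\mathrm{RV}(\beta)$ with $\beta>-1$. Put $v(t)=v(1)$ for $t>1$, and
$$\Lambda(h)=\frac1h+\int_h^\infty\log\frac{v(t)}{v(h)}\,\frac{dt}{t^2}=\frac1h+\int_h^1\frac{d\log v(t)}{t}. \tag{2.2}$$
This function decreases continuously from $+\infty$ to $1$ on $(0,1]$. Let $H$ be its inverse.

**Theorem 1.** *Under Assumption D with $\gamma<1$, for all $s>0$ and $p>0$,*
$$c\,\omega\big(H(Cm)\big)\le\mathcal R_n\le C\,\omega\big(H(cm)\big).$$

The two sides have the same order if $\limsup_{h\to0}\Lambda(2h)/\Lambda(h)<1$. In that case (1.2) is replaced by the equation $\Lambda(h)=m$.

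**Example.** If $\nu\in\mathrm{RV}(\beta)$ with $\beta>-1$, then $\mathcal R_n\asymp\omega(1/m)$.

**Example.** Let $\nu$ be $C^1$ and increasing, with $\rho=\nu/\nu'\in\mathrm{RV}(1+\alpha)$, $\alpha\ge0$, and $\rho(h)=o(h)$. Then $\nu$ is $\Gamma$-varying with auxiliary function $\rho$, and
$$\mathcal R_n\asymp\omega(h)\qquad\text{where}\qquad\rho(h)=1/m .$$
So it is the auxiliary function, and not the bandwidth, that has to match the resolution $1/m$. For $\nu(h)\propto\exp(-h^{-\alpha})$ and $\omega(h)=rh^s$, the rate is $m^{-s/(1+\alpha)}$ for every $s>0$.

**2.3. Designs of index $-1$.** For $0<\lambda<1$, define $h_n(\lambda)$ by
$$F(h_n(\lambda))=\lambda F(1/m).$$

**Theorem 2.** *Let $\nu\in\mathrm{RV}(-1)$ and $0<s\le1$. For $p>0$, $\varepsilon>0$ and $0<\lambda_1<1/2<\lambda_2<1$,*
$$c\big(\omega(h_n(\lambda_1))+m^{-1-\varepsilon}\big)\le\mathcal R_n\le C\big(\omega(h_n(\lambda_2))+m^{-1}\big).$$
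*For $p\ge1$,*
$$\mathcal R_n^{\rm aff}\asymp\omega(1/m)\,\frac{\nu(1/m)}{mF(1/m)} .$$

**Example.** Let $\nu(h)\propto h^{-1}(\log(e/h))^{-\alpha}$ with $\alpha>1$, let $\omega(h)=rh^s$ with $s\le1$, and let $p\ge1$. Then
$$\mathcal R_n=m^{-\min(1,\,2^{1/(\alpha-1)}s)+o(1)},\qquad\mathcal R_n^{\rm aff}\asymp m^{-s}/\log m .$$
For $s<1$, affine estimators therefore lose a power of $m$.

**2.4. $\Gamma$-varying designs: the exact constant.** For $\alpha>0$ and $0<u\le w$, set
$$\kappa_\alpha=\frac{2\,\Gamma((1+\alpha)/2)}{\sqrt\pi\,\Gamma(\alpha/2)},\qquad\Psi(u,w)=\int_0^1\big(u^2+z^2(w^2-u^2)\big)^{-(1+\alpha)/2}dz,$$
$$C^*(s,\alpha)=\min_{0<t\le1}\,(1+t^s)\,\Psi(t,1)^{s/(1+\alpha)} .$$

**Theorem 3.** *Let $0<s\le1$ and $p\ge1$. Suppose that $\nu$ is non-decreasing and that $Q=\log(1/\nu)$ belongs to $\mathrm{RV}(-\alpha)$, $\alpha>0$. Let $a_n\to0$ satisfy $\kappa_\alpha Q(a_n)/a_n\sim m$. Then*
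$$\mathcal R_n\sim C^*(s,\alpha)\,\omega(a_n),\qquad\mathcal R_n^{\rm aff}\sim2\,\omega(a_n).$$
*Moreover, $C^*(s,\alpha)=2$ if $\alpha\ge1$ or $s=1$, whereas for $\alpha<1$*
$$\lim_{s\to0}C^*(s,\alpha)=(1+\alpha)\,\alpha^{-\alpha/(1+\alpha)}<2 .$$

Thus affine estimators are efficient for all $s\le1$ if and only if $\alpha\ge1$. For small $\alpha$ and $s$ they lose a factor arbitrarily close to $2$. By contrast, in Gaussian linear models over convex classes, the loss in quadratic risk is at most a factor $\sqrt{1.25}$ on the scale of (2.1) (Donoho and Liu (1991)).

**Example.** For $\nu(h)\propto e^{-1/h}$, $\omega(h)=rh^s$, $s\le1$ and $p\ge1$,
$$\mathcal R_n\sim2r\Big(\frac{2\log\log n}{\pi\log n}\Big)^{s/2}.$$

## 3. Estimation with Polynomial Weights

**3.1. Moments.** For a polynomial $\Phi(x,y)$, let $\|\Phi\|$ be its sup norm on $[-1,1]\times[-A,A]$, and put
$$\mathcal M_f(\Phi)=\int\Phi(x,f(x))\,d\mu(x),\qquad\widehat{\mathcal M}(\Phi)=\frac1n\sum_{j=1}^n\mathbb E'\,\Phi(Z_j+\mathrm i\tau\zeta',\,Y_j+\mathrm i\sigma\xi').$$
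Here $\mathbb E'$ integrates two auxiliary independent standard Gaussian variables. In other words, $\widehat{\mathcal M}$ replaces powers by Hermite polynomials. Let
$$\mathcal E_n=\sup\big\{|\widehat{\mathcal M}(\Phi)-\mathcal M_f(\Phi)|:\ \deg\Phi\le m,\ \|\Phi\|\le1\big\}.$$

**Proposition 1.** *For all $p,B>0$, we have $\sup_{f\in\Sigma}\mathbb E_f\,\mathcal E_n^p\le e^{-Bm}$ for $n$ large enough.*

In particular, if $\deg K\le m-1$ and $\|K\|\le e^{Cm}$, the affine estimator $\widehat{\mathcal M}(yK(x))$ estimates $\int fK\,d\mu$ with a negligible error.

**3.2. A weighted median.** Let $0<\ell\le A$ and $J\ge1$. For each $t$ in the grid $(-A+\ell\mathbb Z)\cap[-A,A]$, Lemma 1 below gives a polynomial $S_t$ of degree at most $C_0J/\ell$ such that

- $0\le S_t\le1$ on $[-A,A]$,
- $S_t\ge1-e^{-J}$ on $[t,A]$,
- $S_t\le e^{-J}$ on $[-A,t-\ell]$.

The constant $C_0\ge1$ depends only on $A$. Given a polynomial $K$, let $\hat t$ be the largest grid point with $\widehat{\mathcal M}(K(x)S_t(y))\ge1/2$, and let $\hat t=-A$ if there is none.

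**Proposition 2.** *Let $s\le1$ and fix $\eta>0$. Let $K$, $\ell$, $J$ and $0<u\le w\le\delta$ depend on $n$. Suppose that $0\le K\le e^{Cm}$ on $[-1,1]$, that $\deg K+C_0J/\ell\le m$, and that*
$$\int_{|x|\le u}K\,d\mu\ge\frac12+2\eta,\qquad\int_{|x|>w}K\,d\mu\le\frac12-2\eta,\qquad e^{-J}\int K\,d\mu\le\eta .$$
*Then the maximal risk of $\hat t+\omega(u)-\omega(w)$ is at most $(1+o(1))(\omega(u)+\omega(w)+\ell)$.*

## 4. Upper Bounds for a Design-Free Estimator

Let $d=\lfloor m/2\rfloor-1$, and let $\widehat L$ minimize
$$\widehat{\mathcal M}(x^2L^2)+e^{-m}\int_{-1}^1L^2dx\qquad\text{subject to}\quad\deg L\le d,\quad\widehat{\mathcal M}(L^2)=1 .$$
This is a generalized eigenvalue problem for two Hankel matrices. Let $\hat f_n$ be $\widehat{\mathcal M}(y\widehat L^2(x))$ truncated to $[-m,m]$, with $\hat f_n=0$ if there is no minimizer. Apart from the data, this estimator uses only $\tau$.

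**Proposition 3.** *Let $s\le1$. Under the assumptions of Theorem 1, the maximal risk of $\hat f_n$ is at most $C\omega(H(cm))$. Under those of Theorem 3, it is at most $(2+o(1))\omega(a_n)$.*

So in the setting of Theorem 3, this one estimator attains the exact minimax constant simultaneously for all $\alpha\ge1$ and $s\le1$.

## 5. Discussion

**5.1. On Theorems 2 and 3.** Under the assumptions of Theorem 3, polynomials of degree $m$ cannot make the mass of $\mu$ well inside $(-a_n,a_n)$ dominate the rest. For affine estimators this interval acts as a gap in the design. A nonlinear estimator can also localize in the response. It compares the values of $f$ on $|x|\le ua_n$ with those on $|x|>wa_n$, and it disregards the mass in between. This comparison is possible when $\Psi(u,w)<1$ and impossible when $\Psi(u,w)>1$, which explains the form of $C^*$.

In Theorem 2, half of the mass that a polynomial can isolate lies within $h_n(1/2)=o(1/m)$ of the origin. A median exploits this and a mean does not.

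**5.2. About the class and the noise.** Definition 1 imposes regularity only at the origin, and the lower bounds use functions that are discontinuous elsewhere. For uniform Hölder balls we claim only the upper bounds. The gains of the weighted median use the known law of $\sigma\xi_i$. The constant $\kappa_\alpha$ refers to the centre of the support $[-1,1]$.

**5.3. Cases not covered.** Theorems 2 and 3 are restricted to $s\le1$, as are their error-free counterparts in Gaïffas (2005). In the example of Section 2.3 we determine the exponent of $\mathcal R_n$, but not its exact order.

## 6. Proofs

We write $T_j$ for the Chebyshev polynomials. For odd $j$, the polynomial $D_j(x)=\sin(j\arcsin x)/(jx)$ has degree $j-1$ and satisfies
$$|D_j(x)|\le\min\big(1,1/(j|x|)\big)\ \text{ on }[-1,1],\qquad D_j(x)\ge1/2\ \text{ for }|x|\le1/j. \tag{6.1}$$

In the setting of Theorem 3, put $a=a_n$, $N=ma$ and $q(t)=t^{-\alpha}/\kappa_\alpha$. Then $a=m^{-1/(1+\alpha)+o(1)}$, so $\log(1/a)=o(N)$ and $N=o(m)$. Since $Q$ is monotone and regularly varying, for each $t_0>0$,
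$$Q(at)/N-q(t)\to0\qquad\text{uniformly on }t_0\le t\le1/a. \tag{6.2}$$
The function $\Psi$ decreases in $u$, is homogeneous of degree $-1-\alpha$, and lies between $w^{-1-\alpha}$ and $u^{-1-\alpha}$. Homogeneity and continuity give
$$C^*(s,\alpha)=\min_{u\le w,\ \Psi(u,w)\le1}(u^s+w^s)=\inf_{u<w,\ \Psi(u,w)<1}(u^s+w^s). \tag{6.3}$$

### 6.1. Proof of the main results

We prove the upper bounds here, using the lemmas of Section 6.3. The lower bounds are proved in Section 6.4, and the properties of $C^*$ in Section 6.5.

*Proof of Theorem 1.* Let $h=H(cm)$ with $c$ small, so that $1/m\le h\to0$. With $K_h$ as in Lemma 2, put
$$\Pi=\sum_{i=0}^kK_{8^ih},\qquad U(t)=(1,t,\dots,t^k)^\top,\qquad\mathbf G=\int U(x/h)U(x/h)^\top\,\Pi\,d\mu .$$
The measure $\Pi\mu$ gives mass at least $c$ to each of the $k+1$ separated sets $8^i\le|x/h|\le4\cdot8^i$. Lagrange interpolation at one point of each set shows that the smallest eigenvalue of $\mathbf G$ is bounded below.

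Let $K(x)=U(0)^\top\mathbf G^{-1}U(x/h)\,\Pi(x)$. Then $\deg K\le m-1$, $\|K\|\le e^{Cm}$, and
$$\int KP\,d\mu=P(0)\ \text{ for }\deg P\le k,\qquad\int|K|\,(1+|x/h|)^{k+2}d\mu\le C .$$

Take $f\in\Sigma$. Let $P_j$ be a best approximation of degree at most $k$ to $f$ on $I_j=[-2^jh,2^jh]$ if $2^jh\le\delta$, and let $P_j=0$ otherwise. By Potter's bound, $|f-P_j|\le C\omega(h)2^{j(k+2)}$ on $I_j\cap[-1,1]$. By A.2, it follows that $|P_{j+1}-P_j|\le C\omega(h)4^j|x/h|^k$ outside $I_j$. Summing over the $j$ with $2^jh<|x|$ gives
$$|f(x)-P_0(x)|\le C\omega(h)(1+|x/h|)^{k+2}\qquad\text{on }[-1,1].$$
Hence $|\int fK\,d\mu-f(0)|\le C\omega(h)$, and Proposition 1 applies to $\widehat{\mathcal M}(yK)$. ∎

*Proof of Theorem 2.* Put $b=1/m$, take $j$ odd with $j\sim m/4$, and let $K=D_j^2/\int D_j^2d\mu$. By (6.1) and A.1,
$$cF(b)\le\int_0^1D_j^2\nu\le F(b)+Cb^2\int_b^1t^{-2}\nu(t)\,dt=(1+o(1))F(b).$$
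As $F$ is slowly varying, $h=h_n(\lambda_2)$ is $o(b)$, so $D_j\to1$ uniformly on $[-h,h]$. Thus $\int_{|x|\le h}K\,d\mu\ge\lambda_2-o(1)$. Apply Proposition 2 with $u=w=h$, $\eta=(\lambda_2-1/2)/3$, $J$ a large constant and $\ell=C/m$.

For the affine estimator $\widehat{\mathcal M}(yK)$, use $|f(x)-f(0)|\le C\omega(|x|)$ on $[-1,1]$. By Karamata's theorem, the bias is at most
$$\frac C{F(b)}\Big(\int_0^b\omega\nu+b^2\int_b^1t^{-2}\omega\nu\Big)\le C\,\omega(b)\frac{b\nu(b)}{F(b)}.\qquad∎$$

*Proof of Theorem 3.* Let $1<u<w$, so that $\Psi(u,w)<1$. Take $L$ from Lemma 3 and put $K=L^2/\int L^2d\mu$. The bias of $\widehat{\mathcal M}(yK)$ is at most $2\omega(aw)+2Ae^{-cN}$. Letting $w\downarrow1$ gives $\mathcal R_n^{\rm aff}\le(2+o(1))\omega(a)$. This also settles the upper bound for $\mathcal R_n$ when $s=1$, because $C^*(1,\alpha)=2$.

Now let $s<1$, and take any $u<w$ with $\Psi(u,w)<1$. Apply Proposition 2 with $K=L^2$, radii $au$ and $aw$, $\eta=1/8$, $J=CN$ and $\ell=\varepsilon\omega(a)$. The degree condition holds because $\deg L^2\le\lambda m$ with $\lambda<1$, while
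$$J/\ell=O\big(ma/\omega(a)\big)=o(m).$$
Hence $\limsup\mathcal R_n/\omega(a)\le u^s+w^s+\varepsilon$, and (6.3) concludes. ∎

### 6.2. Proof of the propositions

*Proof of Proposition 1.* We may take $p\ge2$. The law of $\zeta+\mathrm i\zeta'$ is rotation invariant, so $\mathbb E(x+\tau\zeta+\mathrm i\tau\zeta')^j=x^j$. Therefore $\widehat{\mathcal M}$ is unbiased.

For a monomial of degree at most $m$, each summand in $\widehat{\mathcal M}$ is bounded by
$$\mathbb E'\big(1+A+\tau|\zeta|+\tau|\zeta'|+\sigma|\xi|+\sigma|\xi'|\big)^m,$$
whose $L^p$ norm is at most $(C\sqrt m)^m$. By A.2, the coefficients of $\Phi$ are bounded by $C^m\|\Phi\|$. The Marcinkiewicz–Zygmund inequality, summed over the monomials, gives
$$(\mathbb E_f\mathcal E_n^p)^{1/p}\le C^mm^{m/2}n^{-1/2}=C^m\exp\big(-\tfrac m2\log\log\log n\big).\qquad∎$$

*Proof of Proposition 2.* Work on the event $\|K\|\mathcal E_n<\eta$.

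If $t\le f(0)-2\omega(u)$, then $f\ge t$ on $[-u,u]$. So $\mathcal M_f(KS_t)\ge1/2+\eta$, and $t$ passes the test defining $\hat t$.

If $t\ge f(0)+2\omega(w)+\ell$, then $f\le t-\ell$ on $[-w,w]$. So $\mathcal M_f(KS_t)\le1/2-\eta$, and $t$ fails the test.

Consequently $-2\omega(u)-\ell\le\hat t-f(0)\le2\omega(w)+\ell$, and the estimator errs by at most $\omega(u)+\omega(w)+\ell$. The complementary event has probability at most $e^{-Bm}$ for every $B$. It is negligible, since the estimator is bounded and $\ell\ge1/m$. ∎

*Proof of Proposition 3.* Lemmas 2 and 3 provide a polynomial $L_0$ with
$$\deg L_0\le d,\qquad\int L_0^2d\mu=1,\qquad\|L_0^2\|\le e^{m/4},\qquad\int x^2L_0^2d\mu\le h^2 .$$
Here $h=CH(cm)$ in the first case, and $h=(1+\varepsilon)a$ with any $\varepsilon>0$ in the second. It suffices to bound the risk by $(2+o(1))\omega(h)$.

By Proposition 1 and the truncation, we may work on the event $\mathcal E_n\le e^{-3m}$. There, by A.2, the errors of $\widehat{\mathcal M}$ on $L^2$, $x^2L^2$ and $yL^2$ are at most $Cm^2e^{-3m}\int L^2dx$. The objective is therefore at least
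$$\int x^2L^2d\mu+\tfrac12e^{-m}\int L^2dx .$$
So a minimizer exists, and comparison with $L_0$ shows that the minimum is at most $(1+o(1))h^2$. In particular $\int\widehat L^2dx\le2e^m$. The measure $\pi=\widehat L^2\mu$ then satisfies
$$\pi([-1,1])=1+O(e^{-m}),\qquad\int x^2d\pi\le(1+o(1))h^2,\qquad\widehat{\mathcal M}(y\widehat L^2)=\int f\,d\pi+O(e^{-m}).$$
For each $\varepsilon'>0$, uniform convergence and Potter's bound give
$$|f(x)-f(0)|\le2\omega(h)\big(|x/h|^s+\varepsilon'+\varepsilon'x^2/h^2\big)\qquad\text{on }[-1,1].$$
Integrate against $\pi$ and use Hölder's inequality. ∎

### 6.3. Lemmas for the upper bounds

**Lemma 1.** *Let $I\subset[-1,1]$ be an interval, $0<\ell\le1$ and $J\ge1$. There is a polynomial $S$ of degree at most $CJ/\ell$, with $C$ absolute, such that on $[-1,1]$ we have $0\le S\le1$, $S\ge1-e^{-J}$ on $I$, and $S\le e^{-J}$ at distance at least $\ell$ from $I$.*

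*Proof.* Let $j$ be the least odd integer with $j\ge32/\ell$, and let $l=\lceil J\rceil+1$. Let $g$ be the probability density on $[-4,4]$ proportional to $D_j(x/4)^{2l}$. By (6.1),
$$\int_{|x|\ge\ell/2}g\le\frac{\int_{4/j}^\infty(jx)^{-2l}dx}{4^{-l}/j}\le4^{1-l}\le e^{-J}.$$
Take $S(x)=\int_{I'}g(x-t)\,dt$, where $I'$ is the $\ell/2$-neighbourhood of $I$. ∎

**Lemma 2.** *Let Assumption D hold with $\gamma<1$, and let $h\le1/4$. There is a polynomial $L_h$ of degree at most $C\Lambda(h)$ such that $K_h=L_h^2/\int L_h^2d\mu$ satisfies*
$$\int_{h\le|x|\le4h}K_h\,d\mu\ge c,\qquad\int|x/h|^{2k+2}K_h\,d\mu\le C,\qquad\|K_h\|\le e^{C\Lambda(h)} .$$

*Proof.* For each $j\ge1$ with $2^{j+1}h\le1$, apply Lemma 1 with $I=[-2^jh,2^jh]$, $\ell=2^jh$ and
$$J_j=(2k+4)j+\log\big(v(2^{j+2}h)/v(h)\big).$$
Let $L_h$ be the product of the resulting polynomials. Since $(2^jh)^{-1}=8\int_{2^{j+2}h}^{2^{j+3}h}t^{-2}dt$, its degree is at most $C\sum_jJ_j/(2^jh)\le C\Lambda(h)$. We have $0\le L_h\le1$, and $L_h\ge1-\sum_je^{-J_j}\ge1/2$ on $[-2h,2h]$.

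Put $W=h^{1-\gamma}v(h)$. The mass of $L_h^2\mu$ is at least $cW$ on $h\le|x|\le4h$. It is at most $CW$ on $|x|\le h$, because $\gamma<1$. On $2^{j+1}h\le|x|\le2^{j+2}h$, the integral of $|x/h|^{2k+2}L_h^2\mu$ is at most
$$C\,2^{j(2k+3)}h^{1-\gamma}v(2^{j+2}h)\,e^{-J_j}\le C2^{-j}W .$$
This proves the first two claims. For the third, note that $\|K_h\|\le C/W$ and $\Lambda(h)\ge1/h+\log(v(1)/v(h))$. ∎

**Lemma 3.** *In the setting of Theorem 3, let $u<w$ and $\Psi(u,w)<\lambda<1$. There is a polynomial $L$ with $\deg L^2\le\lambda m$ such that*
$$\int_{|x|\le au}L^2d\mu=1,\qquad\int_{|x|>aw}L^2d\mu\le e^{-cN},\qquad\|L^2\|\le e^{CN}.$$

*Proof.* Since $\lambda>w^{-1-\alpha}$, the measure
$$d\vartheta=(\lambda-w^{-1-\alpha})\,\delta_w+(1+\alpha)z^{-2-\alpha}\mathbf 1_{z>w}\,dz$$
is positive and has mass $\lambda$. Put $V(t)=\int\sqrt{(z^2-t^2)_+}\,d\vartheta(z)$. We have
$$\int_t^\infty\frac{z^{-\alpha}\,dz}{\sqrt{z^2-t^2}}=q(t),\qquad\int_u^w\frac{z^{-\alpha}\,dz}{\sqrt{z^2-u^2}}=\sqrt{w^2-u^2}\,\Psi(u,w).$$
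Integration by parts then gives $V=q$ on $[w,\infty)$, and
$$V(u)-q(u)=\sqrt{w^2-u^2}\,\big(\lambda-\Psi(u,w)\big)=:4\varepsilon>0 .$$

Truncate $\vartheta$ and round $z$ down to a fine grid. This gives finitely many points $z_j\ge w$ and weights $\lambda_j$, with $\sum\lambda_j\le\lambda$, such that
$$V(t)-\varepsilon\le\sum_j\lambda_j\sqrt{(z_j^2-t^2)_+}\le V(t)\qquad\text{for all }t\ge0 .$$
With $b_j=az_j$ and $d_j=\lfloor\lambda_jm/4\rfloor$, put
$$L(x)=\prod_jT_{d_j}\Big(\frac{1+b_j^2-2x^2}{1-b_j^2}\Big).$$
Then $\deg L^2\le\lambda m$. The $j$-th factor is bounded by $1$ on $b_j\le|x|\le1$. For $|x|\le b_j$ it equals $\cosh(2d_jG_{b_j}(x))$, with $G_b$ as in A.3, and
$$4d_jG_{b_j}(at)=\lambda_jN\sqrt{z_j^2-t^2}+o(N)$$
uniformly in $0\le t\le z_j$. So $N^{-1}\log L^2(at)$ is at most $V(t)+o(1)$ on $[0,1/a]$, and at least $V(t)-\varepsilon-o(1)$ on $[0,w]$.

By (6.2), $\int_{|x|>aw}L^2d\mu\le e^{o(N)}$. Integrating over a small fixed left neighbourhood of $t=u$ gives $\int_{|x|\le au}L^2d\mu\ge e^{\varepsilon N}$. It remains to normalize $L$. ∎

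### 6.4. Proof of the lower bounds

In this section $M=\lceil(1+\varepsilon_0)m\rceil$, for a fixed $\varepsilon_0\in(0,1]$.

**Lemma 4.** *Let $f=f_n\in\Sigma$.*

*(a) Suppose that $\mathcal M_f(\Phi)=0$ for all $\Phi$ of degree at most $M$ that are odd in $y$. Then $\mathcal R_n\ge c|f(0)|$. If $p\ge1$, then $\mathcal R_n\ge(1-o(1))|f(0)|$.*

*(b) Suppose that $\int fP\,d\mu=0$ for all $P$ of degree at most $M$, and that $p\ge1$. Then $\mathcal R_n^{\rm aff}\ge(1-o(1))|f(0)|$.*

*Proof.* (a) The laws $\pi_\pm$ of $(X/\tau,\pm f(X)/\sigma)$ are centred, are supported in a ball of fixed radius $B$, and have the same moments up to degree $M$. With respect to the standard Gaussian law, a standardized observation has density
$$\int e^{\langle z,x\rangle-|x|^2/2}d\pi_\pm(x)\ge e^{-B^2/2},$$
by Jensen's inequality. With $\pi=\pi_+-\pi_-$, the $\chi^2$ divergence for one observation is therefore at most
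$$e^{B^2/2}\iint e^{\langle x,x'\rangle}d\pi(x)\,d\pi(x')\le4e^{B^2/2}\sum_{l>M}\frac{B^{2l}}{l!}=o(1/n),$$
because $\log M!\sim(1+\varepsilon_0)\log n$. The total variation distance between the samples under $f$ and $-f$ thus tends to zero. Since $-f\in\Sigma$, the two-point bound gives (a).

(b) Let $g(z)=\mathbb E(f(X)\mid Z=z)$. The same computation in dimension one, with the signed measure $f\mu$, gives $\mathbb Eg(Z)^2=o(1/n)$. Hence, for some $\varepsilon_n\to0$, we have $\sum_ig(Z_i)^2\le\varepsilon_n^2$ with probability tending to one.

Condition on the $Z_i$, whose law does not depend on $f$, and let $|w|^2=\sum_{i\ge1}w_i^2$. On the event above, the average of the conditional $L^1$ risks of an affine estimator under $f$ and $-f$ is at least $|f(0)|-\varepsilon_n|w|$, because of the bias. It is also at least $\sqrt{2/\pi}\,\sigma|w|$, because of the Gaussian noise. The larger of these two bounds is at least $|f(0)|/(1+C\varepsilon_n)$. ∎

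**Lemma 5.** *Let $f_0$ on $[0,b]$ and $g_1,\dots,g_l$ on $(b,1]$ be bounded measurable functions. Suppose that*
$$\Big|\int_0^b\Phi(x,f_0(x))\,\nu(x)\,dx\Big|\le\int_b^1\max_i|\Phi(x,g_i(x))|\,\nu(x)\,dx$$
*for all $\Phi$ of degree at most $M$ that are even in $x$ and odd in $y$. Then $f_0$ extends to an even function $f$ that satisfies the moment condition of Lemma 4(a), with $f(x)\in\{0,\pm g_1(x),\dots,\pm g_l(x)\}$ on $(b,1]$.*

*Proof.* The Hahn–Banach theorem in $L^1(\nu;\ell^\infty_l)$ gives functions $\psi_i$ with $\sum_i|\psi_i|\le1$ such that, for all these $\Phi$,
$$\int_0^b\Phi(x,f_0)\,\nu+\sum_i\int_b^1\psi_i\,\Phi(x,g_i)\,\nu=0 .$$
Consider the randomized rule that at $x>b$ takes the value $\operatorname{sign}(\psi_i(x))g_i(x)$ with probability $|\psi_i(x)|$, and $0$ otherwise. It satisfies the required finitely many equations. By A.4, a non-randomized rule satisfies them too. Monomials that are odd in $x$ integrate to zero by symmetry. ∎

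The next lemma rests on Szegő's classical argument. We use the notation of A.3.

**Lemma 6.** *Let $b\le1/4$, let $P$ be an even polynomial of degree at most $M$, and put $I=\int_b^1|P|\nu$. For complex $|z|<b$,*
$$|P(z)|\le I\exp\Big(MG_b(z)+\int_b^1\varpi_z\log\frac{\varpi_z}{\nu}\Big). \tag{6.4}$$
*Under Assumption D, with any $\gamma\ge0$,*
$$b\nu(b)\sup_{|z|\le b/2}|P(z)|\le CI\exp\big(b\,(CM-c\Lambda(b))\big). \tag{6.5}$$

*Proof.* Apply the maximum principle to $P$ as a polynomial in $z^2$. This gives $\log|P(z)|\le MG_b(z)+\int\varpi_z\log|P|$. By Jensen's inequality, $\int\varpi_z\log(|P|\nu/\varpi_z)\le\log I$, and (6.4) follows.

For $|z|\le b/2$, Harnack's inequality gives $G_b(z)\le Cb$ and
$$\varpi_z(t)\asymp\varpi_0(t)=\frac{2b}{\pi t\sqrt{(t^2-b^2)(1-t^2)}}\ge\frac{2b}{\pi t^2}.$$
Substituting $t=by$ on $(b,1/2)$, and using $\varpi_0\le Cb(1-t)^{-1/2}$ on $(1/2,1)$, we get
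$$\int\varpi_z\log_+(b\varpi_z)\le C,\qquad\int\varpi_z(t)\log(t/b)\,dt\le C. \tag{6.6}$$
By Assumption D, $\log(\nu(b)/\nu(t))\le C+\gamma\log(t/b)-\log(v(t)/v(b))$. Hence
$$\int\varpi_z\log\frac{b\nu(b)\varpi_z}{\nu}\le C-cbE,\qquad E=\int_b^1\log\frac{v(t)}{v(b)}\frac{dt}{t^2}.$$
Finally, $\log(v(1)/v(b))\le C+E$, as is seen by restricting $E$ to $(1/2,1)$. So $\Lambda(b)\le1/b+C+2E$, and (6.5) follows. ∎

**Lemma 7.** *In the setting of Theorem 3, let $u<w$ and $\Psi(u,w)>1+\varepsilon_0$. Then every even $P$ of degree at most $M$ satisfies*
$$\int_0^{au}|P|\nu\le e^{-cN}\int_{aw}^1|P|\nu .$$

*Proof.* Apply (6.4) with $b=aw$ and $z=ax$, where $0<x\le u$. The following estimates are uniform in $x$. First,
$$MG_b(z)=(1+\varepsilon_0)N\sqrt{w^2-x^2}+o(N).$$
Second, Harnack's inequality and (6.6) give $\int\varpi_z\log\varpi_z\le C\log(1/a)=o(N)$. Third, $a\varpi_z(at)$ converges in $L^1(w,\infty)$ to the probability density
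$$\varpi^\infty_x(t)=\frac2\pi\,\frac{t\sqrt{w^2-x^2}}{(t^2-x^2)\sqrt{t^2-w^2}} .$$
Together with (6.2), this gives
$$\frac1N\log\frac{|P(ax)|\,\nu(ax)}{I}\le-\frac{Q(ax)}N+\int_w^\infty q\,\varpi_x^\infty+(1+\varepsilon_0)\sqrt{w^2-x^2}+o(1). \tag{6.7}$$

To compute the integral, put $t^2=w^2+y$ and $B_\lambda=x^2+\lambda(w^2-x^2)$, and use
$$\frac{x^{-\alpha}-t^{-\alpha}}{t^2-x^2}=\frac\alpha2\int_0^1(B_\lambda+\lambda y)^{-1-\alpha/2}d\lambda,$$
$$\int_0^\infty(B_\lambda+\lambda y)^{-1-\alpha/2}\frac{dy}{\sqrt y}=\frac{\pi\kappa_\alpha}{\alpha\sqrt\lambda}\,B_\lambda^{-(1+\alpha)/2}.$$
The result is
$$q(x)-\int_w^\infty q\,\varpi^\infty_x=\sqrt{w^2-x^2}\,\Psi(x,w).$$

Choose $x_0\in(0,u)$ with $q(x_0)\ge q(w)+2w+1$. For $x\le x_0$, the right side of (6.7) is at most $-1+o(1)$, because $Q$ is monotone. For $x_0\le x\le u$, it is at most
$$-\sqrt{w^2-u^2}\,\big(\Psi(u,w)-1-\varepsilon_0\big)+o(1).$$
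Integrating in $x$ finishes the proof. ∎

*Lower bound in Theorem 1.* Take $\varepsilon_0=1$. We first note that if
$$\int_0^h|P|\nu\le\int_h^1|P|\nu\qquad\text{for all even }P\text{ of degree at most }M \tag{6.8}$$
and $h\to0$, then $\mathcal R_n\ge c\,\omega(h)$. Indeed, apply Lemma 5 with $b=h$, $l=1$ and $f_0=g_1=\omega(h)$. The resulting $f$ is constant on $[-h,h]$ and bounded by $\omega(h)$, so it belongs to $\Sigma$, and Lemma 4(a) applies.

Now let $b=H(C_1m)$, with $C_1$ so large that the exponent in (6.5) is negative. Assumption D gives $F(\theta b)\le C\theta^{1-\gamma}b\nu(b)$ for $\theta\le1/2$. So (6.8) holds with $h=\theta b$ for a small fixed $\theta$, and $\omega(\theta b)\asymp\omega(b)$. ∎

*Lower bounds in Theorem 2.* Take $\varepsilon_0=1$ and $b=1/m$. Assumption D holds with $\gamma=2$, so (6.5) gives, for even $P$ of degree at most $M$,
$$\sup_{|z|\le b/2}|P(z)|\le\frac{C}{b\nu(b)}\int_b^1|P|\nu. \tag{6.9}$$

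*Step 1: the term $\omega(h_n(\lambda_1))$.* Cauchy's estimate bounds $|P(x)-P(0)|$ on $[0,b/4]$ by $Cx/b$ times the right side of (6.9). Also $\int_0^{\theta b}x\nu(x)\,dx\sim\theta b^2\nu(b)$. So for a small fixed $\theta$,
$$\int_0^{\theta b}|P-P(0)|\,\nu\le\int_b^1|P|\nu .$$
Let $h=h_n(\lambda_1)$. Since $F$ is slowly varying, $F(h)\le F(\theta b)-F(h)$. Therefore
$$\int_0^h|P|\nu\le|P(0)|\int_h^{\theta b}\nu+\int_0^h|P-P(0)|\nu\le\int_h^{\theta b}|P|\nu+\int_0^{\theta b}|P-P(0)|\nu .$$
This proves (6.8).

*Step 2: the term $m^{-1-\varepsilon}$.* Put $\theta=b^{\varepsilon/2}$. Choose a finite set $\{t_i\}\subset[-1,1]$ on which every polynomial of degree at most $M$ attains at least half of its sup norm, and let $g_i(x)=\theta t_ix$. For $\Phi$ as in Lemma 5, put
$$I=\int_b^1\max_i|\Phi(x,g_i(x))|\,\nu(x)\,dx .$$
Applying (6.9) to the even polynomials $b\,\Phi(x,\theta t_ix)/x$ gives $|\Phi(z,\theta t_iz)|\le B$ for $|z|\le b/2$, where $B=CI/(b\nu(b))$.

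Let $\Phi_j$ be the homogeneous part of $\Phi$ of degree $j$. By Cauchy's estimate, $|\Phi_j(1,\theta t_i)|\le B(2/b)^j$. By A.2, the absolute values of the coefficients of $t\mapsto\Phi_j(1,\theta t)$ sum to at most $2B(10/b)^j$. Each $\Phi_j$ is divisible by $y$. So for $0\le x\le b/20$ and $0\le r\le\theta b/20$,
$$|\Phi(x,r)|\le\sum_{j\ge1}2B\Big(\frac{10}b\Big)^j\Big(\frac b{20}\Big)^{j-1}\frac r\theta=\frac{40Br}{\theta b}.$$
Hence Lemma 5 applies with
$$f_0=r\mathbf 1_{[0,b/20]},\qquad r=c\,\theta b\cdot\frac{b\nu(b)}{F(b)}=m^{-1-\varepsilon/2+o(1)}.$$
The resulting $f$ is constant on $[-b/20,b/20]$. For $b/20\le h\le1$, it is bounded by $\theta h$ on $[-h,h]$. Since $s\le1$, we have $\omega(h)\ge ch^{1+\varepsilon/4}\ge\theta h$ in this range. So $f\in\Sigma$, and Lemma 4(a) applies.

*Step 3: affine estimators.* By (6.9) and the Hahn–Banach theorem, there is $\psi$ supported in $(b,1]$, with $|\psi|\le CF(b)/(b\nu(b))$, such that
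$$\int_0^1(\mathbf 1_{[0,b/2]}+\psi)P\nu=0\qquad\text{for even }P\text{ of degree at most }M .$$
Let $f$ be the even extension of $r(\mathbf 1_{[0,b/2]}+\psi)$, with $r=c\,\omega(b/2)\,b\nu(b)/F(b)$. It is constant on $[-b/2,b/2]$ and bounded by $\omega(b/2)$, so it lies in $\Sigma$. Apply Lemma 4(b). ∎

*Lower bounds in Theorem 3.* Fix an integer $J\ge1$ and $\varepsilon\in(0,1)$, and put
$$\Delta=\frac{(1-\varepsilon)C^*(s,\alpha)}{2J+1},\qquad t_j=(j\Delta)^{1/s},\qquad y_j=2(J-j)(1-\varepsilon)\Delta\,\omega(a),\qquad0\le j\le2J .$$
Note that $y_J=0$ and $y_{2J-j}=-y_j$. For $0\le j<J$ we have
$$t_{j+1}<t_{2J-j},\qquad t_{j+1}^s+t_{2J-j}^s=(2J+1)\Delta<C^*(s,\alpha).$$
By (6.3), $\Psi(t_{j+1},t_{2J-j})>1+\varepsilon_0$ for all these $j$, provided that $\varepsilon_0$ is small.

Let $b=at_J$. For $0\le j<J$, let $f_0=y_j$ on $(at_j,at_{j+1}]$, with $f_0(0)=y_0$, and let $g_j=y_j\mathbf 1_{x>at_{2J-j}}$. Lemma 7, applied to the polynomials $\Phi(\cdot,y_j)$, gives
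$$\Big|\int_0^b\Phi(x,f_0)\,\nu\Big|\le Je^{-cN}\int_b^1\max_j|\Phi(x,g_j)|\,\nu .$$
So Lemma 5 applies.

The resulting $f$ takes its values in $\{y_0,\dots,y_{2J}\}$, and for $j\ge1$ it takes the value $y_j$ only where $|x|>at_j$. Given $h>0$, let $j\le2J$ be the largest index with $at_j<h$. On $[-h,h]$ we have $y_j\le f\le y_0$. So $f$ is within
$$\frac{y_0-y_j}2=(1-\varepsilon)\,t_j^s\,\omega(a)\le\omega(at_j)\le\omega(h)$$
of a constant there, and $f\in\Sigma$. Lemma 4(a) gives
$$\liminf\frac{\mathcal R_n}{\omega(a)}\ge\frac{2J}{2J+1}(1-\varepsilon)^2C^*(s,\alpha).$$
Now let $J\to\infty$ and $\varepsilon\to0$.

For affine estimators take $u<w<1$, so that $\Psi(u,w)>1+\varepsilon_0$ for small $\varepsilon_0$. Let
$$f_0(x)=2(1-\varepsilon)\big(\omega(au)-\omega(|x|)\big)_+ .$$
By Lemma 7 and the Hahn–Banach theorem, there is an even $\psi$ supported in $|x|>aw$, with $|\psi|\le2\omega(au)e^{-cN}$, such that $f=f_0+\psi$ satisfies the moment condition of Lemma 4(b).

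If $h\le aw$, the oscillation of $f$ on $[-h,h]$ is at most $2\omega(h)$. If $h>aw$, it is at most $(2-2\varepsilon+4e^{-cN})\omega(au)\le2\omega(h)$. So $f\in\Sigma$, and
$$\liminf\mathcal R_n^{\rm aff}/\omega(a)\ge2(1-\varepsilon)u^s .$$
Let $u\to1$ and $\varepsilon\to0$. ∎

### 6.5. Computation of the constant and of the examples

*The constant $C^*$.* Taking $t=1$ shows that $C^*\le2$. The quantity $\Psi(t,1)^{1/(1+\alpha)}$ is the $L^{1+\alpha}(0,1)$ norm of $z\mapsto(t^2+z^2(1-t^2))^{-1/2}$, so it increases with $\alpha$.

If $\alpha\ge1$, it is at least the $L^2$ norm, which is
$$\Big(\frac{\arccos t}{t\sqrt{1-t^2}}\Big)^{1/2}\ge t^{-1/2}.$$
Since $(1+t^s)t^{-s/2}\ge2$, we get $C^*=2$.

For every $\alpha>0$, it is at least the $L^1$ norm, which is
$$\frac2{\sqrt{1-t^2}}\operatorname{artanh}\sqrt{\frac{1-t}{1+t}}\ge\frac2{1+t}.$$
This gives $C^*(1,\alpha)=2$.

Finally, $t^2+z^2(1-t^2)\asymp\max(t,z)^2$, so $\Psi(t,1)\asymp t^{-\alpha}$ on $(0,1]$. Putting $y=t^s$, we get
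$$\lim_{s\to0}C^*(s,\alpha)=\min_{0<y\le1}(1+y)\,y^{-\alpha/(1+\alpha)}.$$
For $\alpha<1$, the unique minimizer is $y=\alpha$.

*The examples.* If $\nu\in\mathrm{RV}(\beta)$ with $\beta>-1$, choose $\gamma\in[0,1)$ with $\beta+\gamma>0$, and let $v(t)=\sup_{u\le t}u^\gamma\nu(u)$. Potter's bound gives $\log(v(t)/v(h))\le C+C\log(t/h)$ for $t\ge h$. Hence $\Lambda(h)\asymp1/h$.

In the second example of Section 2.2, take $v=\nu$. Karamata's theorem gives
$$\Lambda(h)=\frac1h+\int_h^1\frac{dt}{t\rho(t)}\sim\frac1{(1+\alpha)\rho(h)} .$$

In Section 2.3, $F(h)\propto(\log(e/h))^{1-\alpha}$. So $h_n(\lambda)\asymp m^{-\lambda^{-1/(\alpha-1)}}$ and $\nu(1/m)/(mF(1/m))\asymp1/\log m$. Let $\lambda_1,\lambda_2\to1/2$ and $\varepsilon\to0$ in Theorem 2.

In Section 2.4, $\kappa_1=2/\pi$ and $a_n\sim(2/(\pi m))^{1/2}$.

## Appendix A. Some Classical Facts

**A.1. Regular variation** (Bingham *et al.* (1989)). Let $g\in\mathrm{RV}(\beta)$ be continuous and positive on $(0,1]$.

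- The convergence $g(th)/g(h)\to t^\beta$ is uniform on compact subsets of $(0,\infty)$. If $\beta>0$, it is uniform on bounded subsets, and $\sup_{u\le h}g(u)\sim g(h)$.
- Potter's bound: for each $\varepsilon>0$, $g(t)/g(h)\le C(t/h)^{\beta+\varepsilon}$ for $0<h\le t\le1$.
- Karamata's theorem: $\int_0^hg\sim hg(h)/(1+\beta)$ if $\beta>-1$, and $\int_h^1g\sim hg(h)/|1+\beta|$ if $\beta<-1$.
- If $\beta=-1$ and $g$ is integrable, then $\int_0^hg$ is slowly varying and $hg(h)=o(\int_0^hg)$.

**A.2. Polynomials** (DeVore and Lorentz (1993)). Let $P$ have degree at most $j$, with $\sup_{[-1,1]}|P|=1$. Then $|P(x)|\le(2|x|)^j$ for real $|x|\ge1$, and $(j+1)^2\int_{-1}^1P^2\ge1$. Also $|P|\le(1+\sqrt2)^j$ on the unit circle, so the absolute values of the coefficients of $P$ sum to at most $5^j$.

**A.3. Harmonic measure** (Saff and Totik (1997)). Consider the complement of $[b^2,1]$ in the Riemann sphere. Let $2G_b(z)$ be its Green function with pole at infinity, evaluated at $z^2$. Let $\varpi_z(t)\,dt$, $b<t<1$, be its harmonic measure seen from $z^2$, written in terms of the boundary point $t^2$. For real $|x|<b$,
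$$G_b(x)=\operatorname{artanh}\sqrt{\frac{b^2-x^2}{1-x^2}},\qquad\varpi_x(t)=\frac2\pi\,\frac{t\sqrt{(b^2-x^2)(1-x^2)}}{(t^2-x^2)\sqrt{(t^2-b^2)(1-t^2)}} .$$

**A.4. Purification** (Dvoretzky *et al.* (1951)). Let $\phi_1,\dots,\phi_r$ be integrable functions on an interval, and let $p_1,\dots,p_l\ge0$ be measurable with sum $1$. There is a measurable partition $E_1,\dots,E_l$ of the interval such that $\int_{E_i}\phi_j=\int p_i\phi_j$ for all $i$ and $j$.
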